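# Easy positive sampling replaces class-collapsing with class-shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, margin-based metric learning losses collapse each class to a point. Easy positive sampling (EPS), which pairs an anchor with the nearest of $B$ same-label candidates, is known to make the collapsed embedding sub-optimal. We determine what it makes optimal. For every pair loss, the neighbourhoods of near-optimal embeddings lie on one explicit ROC curve that does not depend on the loss. A fraction of order $1/B$ of the anchor's class is retrieved first, and the rest of the class is shuffled uniformly with all other classes. For the triplet loss with an even number of classes, the AUC is $1/2+O(\log B/B)$, although under explicit conditions the innermost neighbourhoods are pure. For the margin and contrastive losses, the label-conditional laws of the embedding merge as $B$ grows, in every fixed dimension and under any noise bounded away from zero. Finally, we characterize the monotone rank-based samplers that avoid shuffling for pair losses. With the logistic loss, choosing the $j$-th nearest candidate with probability proportional to $1/j$ gives a perfect ranking without collapse, at every noise level and for every $B\ge2$.

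## 1 Introduction

A good embedding for retrieval should rank the class of a query ahead of the other classes, and it should keep the variation inside that class. Levi, Xiao, Wang and Darrell [1] showed that label noise puts these goals in tension: with random positives, the triplet and margin losses send each class to a single point. As a remedy they analysed easy positive sampling [2]. They proved that under EPS a particular split embedding has lower loss than the collapsed one, and they described the effect of the loss on individual pairs and triplets.

This leaves open whether the embeddings that EPS prefers still represent the classes. The experiments in [1] give a reason to ask. On the Omniglot training set, EPS keeps Recall@1 for the training labels high (99.9 to 94.5), while the clustering score NMI falls from 93.6 to 67.3.

We answer the question in the population version of the noise model of [1]. EPS keeps the class structure at the very top of the ranking and erases it below. We call this *class-shuffling*. To see the mechanism, take a ball that contains a fraction $s\gg1/B$ of the anchor's class and nothing else. A correctly labelled anchor almost always finds its positive inside the ball. The pull on samples outside the ball therefore comes mostly from the event that the anchor is mislabelled, and this pull favours the wrong classes.

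Theorem 1 gives the optimal ROC curve in closed form, for all pair losses at once. Theorem 2 treats the triplet loss. Theorem 3 shows that the loss of label information does not depend on high dimension or symmetric noise. Theorem 4 shows that shuffling is not a necessary price for preventing collapse.

## 2 Related Work

**Sampling methods.** Nearest positives were used for place recognition in [3] and proposed as a general mining rule in [2]. The closest theoretical work is [1]. Theory for mining has otherwise concentrated on negatives [4, 5]. Harmonic rank weights appear in ranking losses [6], where they act on negatives. We use them for positives. That Recall@1 can hide a poor global ranking was stressed in [7].

**Class-collapsing.** Collapsed optima of supervised contrastive losses are described in [8, 9]. Chen et al. [10] show that spreading a class does not by itself select its true subclasses, and Xue et al. [11] study the role of simplicity bias. Le and Odobez [12] analyse the tolerance of triplet and margin losses to label noise. To our knowledge, no earlier work determines the optimal ranking of a nearest-positive objective under noise.

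**Distance geometry and search.** Adding a constant to dissimilarities to make them Euclidean is classical (see [13]), and [9] treats contrastive objectives as distance geometry problems. Our reduction of the triplet loss leads to a multi-class version of the one-sided search problem of Baryshnikov and Zharnitsky [14]. We borrow their argument that an optimal search has a first step.

## 3 Preliminaries

**Noise model.** The data space is an atomless probability space, divided into classes $A_1,\dots,A_t$ of equal mass, with $t\ge2$. Let $\mu_i$ be the law of $X$ given $X\in A_i$. Fix $1/t<p<1$ and put
$$\varepsilon=1-p,\qquad q=\frac{\varepsilon}{t-1},\qquad \Gamma=\frac{p(1-q)}{q\varepsilon}.$$
A sample of class $i$ gets label $y$ with probability $\eta_{yi}$, equal to $p$ if $y=i$ and to $q$ otherwise.

**Sampling.** For a measurable embedding $f$ into $\mathbb R^m$, let $D_{x,z}=\|f(x)-f(z)\|^2$. Draw an anchor $(X,Y)$. Then draw, independently, $B\ge2$ candidates conditioned to have label $Y$ and $K$ negatives conditioned to have another label. Under EPS, $D^+$ is the smallest value of $D_{X,\cdot}$ on the candidates. Likewise $D^-$ is its smallest value on the negatives. Unless stated otherwise $K=1$, which is the random negative sampling of [1].

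**Losses.** A *pair loss* has the objective
$$\mathbb O(f,\beta)=\mathbb E\big[\ell_+(D^+-\beta(X))+\ell_-(D^--\beta(X))\big].$$
Here $\beta$ is a learned boundary, $\ell_+$ is nondecreasing, $\ell_-$ is nonincreasing, both are Lipschitz, and $\ell_+(-\infty)=\ell_-(+\infty)=0$. Convexity is not assumed. Summing over several random negatives only rescales $\ell_-$. Two examples are:

- the *margin loss* [4] with weight $\lambda>0$, where $\ell_+(r)=(\alpha+r)_+$ and $\ell_-(r)=\lambda(\alpha-r)_+$;
- the *logistic loss*, where $\ell_\pm(r)=\log(1+e^{\pm r})$.

The *triplet* objective is $\mathbb E(D^+-D^-+\alpha)_+$, and for it we set $\beta=0$. Throughout, $\alpha>0$.

A *minimizing sequence* is a sequence of embeddings and boundaries whose objective tends to the infimum over all finite dimensions. For example, one may take embeddings within $1/m$ of optimal in $\mathbb R^m$ and let $m\to\infty$.

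**Definition 1.** List the classes with that of the anchor $x$ first. The *profile* of $x$ is
$$v_x(r)=\big(\mu_i\{z:D_{x,z}\le\beta(x)+r\}\big)_{i=1}^t\in[0,1]^t.$$

The profile is the ROC curve of the query $x$, with one false positive rate for each wrong class. Write $|v|=\sum_iv_i$. The *precision* of $v\neq0$ is $v_1/|v|$. The *AUC* of $x$ is the probability that a sample of its class is closer to it than a sample from the other classes, with ties counted as one half. All these quantities refer to the true classes.

## 4 Class-shuffling

For $s\in[0,1]$, let $\mathcal C_s$ be the broken line from $\mathbf 0$ to $(s,0,\dots,0)$ to $\mathbf 1=(1,\dots,1)$. The line $\mathcal C_1$ is a perfect ranking. Along $\mathcal C_s$, a fraction $s$ of the anchor's class comes first, and the remaining samples have the same distance distribution whatever their class.

### 4.1 Optimal solutions of pair losses

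Define
$$g=\Gamma^{1/(B-1)},\qquad s_0=\min\Big\{1,\frac{g-1}{pg-q}\Big\}.$$
As $B\to\infty$, we have $s_0\sim\log\Gamma/((p-q)B)$.

**Theorem 1.** *Every minimizing sequence under EPS has the following properties.*

*(a) For every pair loss and every $\delta>0$,*
$$\mathbb E\int\mathbf 1\{\operatorname{dist}(v_X(r),\mathcal C_{s_0})>\delta\}\,d\ell_+(r)\to0.$$

*(b) For the logistic loss, $v_X$ converges in probability, uniformly in $r$, to a continuous profile that traverses $\mathcal C_{s_0}$. The AUC converges in probability to $(1+s_0)/2$.*

*(c) For the margin loss, $v_X(0)$ converges in probability to a point $(s,u,\dots,u)$. Suppose $s_0<1$, and put*
$$\lambda_0=\frac{\varepsilon B(1-qs_0)^{B-1}}{1-q}.$$
*Then $u=0$ if and only if $\lambda\ge\lambda_0$. For $\lambda<\lambda_0$,*
$$u=1-\theta,\qquad s=1-\theta(1-s_0),\qquad\theta=(\lambda/\lambda_0)^{1/(B-1)}.$$
*For fixed $\lambda$, the precision of this point tends to the chance level $1/t$ as $B\to\infty$.*

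*(d) If $t=2$ and the negative is the hardest of $K<B$, then (a) holds with $g=\Gamma^{1/(B-K)}$.*

Part (a) says that, at every threshold where it pulls on positives, a loss can only select a point of $\mathcal C_{s_0}$. Reshaping or reweighting the loss does not move the curve. With many classes, $\lambda_0\approx\varepsilon B$. The unweighted margin loss thus starts to accept wrong classes once the candidates contain about one mislabelled sample on average.

### 4.2 Optimal solutions of the triplet loss

The triplet loss couples different thresholds, so it needs a different argument. Put
$$\Delta_B=\frac{4\log B}{qB}+\frac{3}{(p-q)q^2B},\qquad \sigma=\frac{1+p-q}{B\,(p^2+q(1-q))}.$$

**Theorem 2.** *Let $t$ be even, $B\ge3$ and $\delta>0$. Along every minimizing sequence of the triplet objective under EPS, the following hold with probability tending to one over the anchor.*

*(a) At every threshold, any two coordinates of the profile differ by at most $\Delta_B+\delta$. In particular, $|\mathrm{AUC}-\frac12|\le\Delta_B+\delta$.*

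*(b) Suppose that $t=2$ and $B\ge4$, or that $\sigma<1$ and $(t-1)p(1-\sigma)^B>1$. Then some ball around the anchor has precision at least $1-\delta$ and contains a fraction between $\zeta$ and $\sigma+\delta$ of the anchor's class. Here $\zeta>0$ depends only on $t,p,B,\delta$.*

So for large $B$ the same embedding is almost perfect on small neighbourhoods and almost at chance globally. With two classes, (b) covers every noise level. With $p=0.9$, it covers all $B\ge4$ and all even $t\ge40$. We have not optimized the constants in $\Delta_B$.

### 4.3 Fixed dimension and general noise

The next result drops the noise model of Section 3 and fixes the dimension.

**Theorem 3.** *Let $(X,Y)$ have any distribution with $X$ atomless and $\mathbb P(Y=y\mid X)\ge\eta_0>0$ for all $y\in\{1,\dots,t\}$. Fix $m,K\ge1$ and $\alpha,\lambda>0$. For each $B$, let $(f_B,\beta_B)$ be within a factor $1+o(1)$ of the infimum of the EPS margin objective in $\mathbb R^m$. Then, for any two labels, the Prokhorov distance between the conditional laws of $f_B(X)$ tends to zero as $B\to\infty$. The same holds for the contrastive loss, which is the case where $\beta$ is fixed to $\alpha$.*

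Consequently, bounded read-outs with a fixed Lipschitz constant have asymptotically the same mean under every label. Any label information that remains is stored at a vanishing scale.

### 4.4 Harmonic Positive Sampling (HPS)

A *monotone sampler* selects the $j$-th nearest candidate with probability $w_j$, where $w_1\ge\dots\ge w_B$ and the $w_j$ are not all equal. Its distance replaces $D^+$. The quantile of the selected positive has density
$$\psi(u)=B\sum_{j=1}^Bw_j\binom{B-1}{j-1}u^{j-1}(1-u)^{B-j}.$$
EPS has $w_1=1$. We define HPS by $w_j=1/(jH_B)$, where $H_B=\sum_{j\le B}1/j$.

**Definition 2.** A sampler is *safe* if the conclusion of Theorem 1(a) holds for it, for every pair loss, with $\mathcal C_1$ in place of $\mathcal C_{s_0}$.

**Theorem 4.** *(a) A monotone sampler is safe if and only if, for all $z\in[0,1]$,*
$$\psi(qz)\le\Gamma\psi(pz)\quad\text{and}\quad\psi(q+(1-q)z)\le\Gamma\psi(p+\varepsilon z).$$

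*(b) A safe monotone sampler has a heavy tail: $\psi(x)\ge\Gamma^{-1}(y/x)^2\psi(y)$ for $0<y<x\le p$.*

*(c) HPS is safe for all $t$, $p$ and $B$. With the logistic loss, along every minimizing sequence, the AUC tends to $1$ in probability. The law of $D_{X,\cdot}-\beta(X)$ on the anchor's class tends to an atomless law whose support has length at least $\log(p^2B)$. In particular, the largest fraction of a class mapped to one point tends to zero.*

By (b), sampling among a fixed number of nearest candidates is unsafe for large $B$: $\psi(1/B)$ is of order $B$, while $\psi(p)$ is exponentially small.

Theorems 1 and 4 are proved in Appendix A, Theorem 2 in Appendix B, and Theorem 3 in Appendix C.

## 5 Numerical Example

The table evaluates the limits in Theorem 1 for $100$ classes and $10\%$ label noise. These are values of the formulas, not training results. The effect is already large at common group sizes.

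| Candidates $B$ | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|
| Fraction $s_0$ ranked first | 1 | 0.81 | 0.51 | 0.28 | 0.15 |
| AUC, logistic loss | 1 | 0.90 | 0.75 | 0.64 | 0.57 |
| Precision at the boundary, margin loss with $\lambda=1$ | 1 | 1 | 0.15 | 0.08 | 0.06 |

With HPS, the logistic AUC is $1$ in every column.

## 6 Conclusion

Under label noise, EPS prevents collapse by giving up the relation between a sample and most of its class. For pair losses with random negatives, no choice of loss repairs this, but a heavy-tailed choice of the positive does.

Our results concern global near-minimizers over unrestricted embeddings. They do not describe training dynamics, or which samples of a class a given architecture places together. Semi-hard negatives, the triplet loss with an odd number of classes, and HPS with the triplet loss remain open.

## References

[1] E. Levi, T. Xiao, X. Wang, T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162.

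[2] H. Xuan, A. Stylianou, R. Pless. Improved embeddings with easy positive triplet mining. WACV, 2020.

[3] R. Arandjelović, P. Gronat, A. Torii, T. Pajdla, J. Sivic. NetVLAD: CNN architecture for weakly supervised place recognition. CVPR, 2016.

[4] C.-Y. Wu, R. Manmatha, A. Smola, P. Krähenbühl. Sampling matters in deep embedding learning. ICCV, 2017.

[5] R. Jiang, T. Nguyen, S. Aeron, P. Ishwar. Hard-negative sampling for contrastive learning: optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139.

[6] J. Weston, S. Bengio, N. Usunier. WSABIE: scaling up to large vocabulary image annotation. IJCAI, 2011.

[7] K. Musgrave, S. Belongie, S.-N. Lim. A metric learning reality check. ECCV, 2020.

[8] F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.

[9] R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.

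[10] M. Chen et al. Perfectly balanced: improving transfer and robustness of supervised contrastive learning. ICML, 2022.

[11] Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. ICML, 2023.

[12] N. Le, J.-M. Odobez. Theoretical guarantees of deep embedding losses under label noise. arXiv:1812.02676.

[13] V. Roth, J. Laub, M. Kawanabe, J. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. IEEE TPAMI 25, 2003.

[14] Y. Baryshnikov, V. Zharnitsky. Search on the brink of chaos. arXiv:1108.2498.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 1938.

[16] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math. 1, 1951.

## Appendix

### A: Proofs for the theorems in subsections 4.1 and 4.4

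Order the labels like the classes, with the anchor's class first, and write $\eta_y=\eta_{y1}$. Consider a ball with class fractions $v\in[0,1]^t$. Given the anchor's label $y$, a candidate and a negative fall in the ball with probabilities
$$P_y(v)=\sum_i\eta_{yi}v_i=q|v|+(p-q)v_y,\qquad N_y(v)=\sum_i\frac{1-\eta_{yi}}{t-1}v_i.$$
All coefficients of these linear forms lie in $[q,p]$. Put $\Psi(u)=\int_u^1\psi$, so that $\Psi(u)=(1-u)^B$ for EPS, and define
$$F(v)=\sum_y\eta_y\Psi(P_y(v)),\qquad N(v)=\sum_y\eta_yN_y(v).$$
These are the probabilities that the selected positive is outside the ball and that the negative is inside it.

From now on, a *profile* is any $t$-tuple of distribution functions on $\mathbb R$. By Fubini's theorem the objective is $\mathbb EJ(v_X)$, where for a pair loss
$$J(v)=\int F(v(r))\,d\ell_+(r)+\int N(v(r))\,|d\ell_-(r)|.\tag{1}$$
For the triplet loss, the identity $(D^+-D^-+\alpha)_+=\int\mathbf 1\{D^-\le r<D^++\alpha\}\,dr$ gives
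$$J(v)=\int c(v(r-\alpha),v(r))\,dr,\qquad c(v,v')=\sum_y\eta_y\Psi(P_y(v))N_y(v').\tag{2}$$

We first show that suitable profiles can be realized for all anchors simultaneously.

**Claim 1.** *Let $Q_{ij}=Q_{ji}$, for $i,j\le t$, be laws of bounded support. Suppose that their matrix of means $M$ satisfies $\xi^\top M\xi\le0$ whenever $\sum\xi_i=0$. Let $v^{(i)}$ be the profile formed by the laws $Q_{ij}$, with $Q_{ii}$ first. Then the infimum of the objective is at most $\frac1t\sum_iJ(v^{(i)})$.*

*Proof.* Split each class into $n$ cells of equal mass. Form a symmetric matrix $G$ indexed by cells, with zero diagonal. For each pair of distinct cells, of classes $i$ and $j$, draw the entry independently from $Q_{ij}$. The centred matrix $E=G-\mathbb EG$ has $\mathbb E\operatorname{tr}E^4=O(n^3)$. Hence $\|E\|\le n^{4/5}/2$ with probability $1-o(1)$.

Obtain $D$ from $G$ by adding $n^{4/5}$ off the diagonal. The matrix $\mathbb EG$ differs by a bounded diagonal matrix from the block matrix with values $M_{ij}$. So on the event above, for large $n$ and $\sum\xi=0$,
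$$\xi^\top D\xi\le(\|E\|+O(1)-n^{4/5})\|\xi\|^2\le0.$$
By Schoenberg's theorem [15], a symmetric matrix with zero diagonal and this property is a matrix of squared Euclidean distances. This gives an embedding that is constant on cells. For pair losses take $\beta=n^{4/5}$. The triplet loss is unaffected by the common shift.

The formula for the objective makes sense, and is nonnegative, for every value of $D$. If the anchor, candidates and negatives lie in distinct cells, their entries in the anchor's row of $G$ are independent with the prescribed laws. The opposite event has probability $O(1/n)$, and on it the loss is $O(n^{4/5})$. The mean objective is therefore at most $\frac1t\sum_iJ(v^{(i)})+O(n^{-1/5})$. Conditioning on the event that $D$ is Euclidean multiplies this bound by $1+o(1)$. ∎

In particular, for every pair loss,
$$\inf\mathbb O\le J(v)\quad\text{if }v=(s,u,\dots,u)\text{ and }s(r)\ge u(r)\text{ for all }r.\tag{3}$$
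Indeed, clipping both laws to $[-R,R]$ increases $J$ by at most $\ell_+(-R)+\ell_-(R)$, which tends to zero. After clipping, the own-class mean is at most the wrong-class mean, so Claim 1 applies.

For a monotone sampler, $\psi$ is strictly decreasing, and it is positive on $[0,1)$. The map $v\mapsto(P_y(v))_y$ is invertible. Hence $F$ is strictly convex, and it is strictly decreasing in each coordinate. For $h\in[0,1]$, let $\gamma(h)$ be the unique minimizer of $F$ on $\{v\in[0,1]^t:N(v)=h\}$.

For a point $(s,u,\dots,u)$, write $a=ps+\varepsilon u$ and $b=qs+(1-q)u$. Then
$$F=p\Psi(a)+\varepsilon\Psi(b),\qquad N=qa+(1-q)b.$$

**Claim 2.** *The point $\gamma(h)$ has the form $(s,u,\dots,u)$ with $s\ge u$. Let $0<h<1$. Any point $(s,u,\dots,u)$ with $N=h$ and $\psi(b)=\Gamma\psi(a)$ equals $\gamma(h)$. The point of $\mathcal C_1$ with $N=h$ equals $\gamma(h)$ if and only if $\psi(b)\le\Gamma\psi(a)$ there.*

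*Proof.* Uniqueness gives symmetry among the wrong classes. The symmetric points with $N=h$ form a segment with one end on $\mathcal C_1$. The direction away from that end, which lowers $s$ and raises $u$, is $(da,db)=(-(1-q),q)$. The derivative of $F$ in this direction is
$$q\varepsilon\,(\Gamma\psi(a)-\psi(b)).$$
Convexity gives the last two statements. If $s<u$, then $a<b$ and the derivative is positive. A move towards $\mathcal C_1$ is then feasible and lowers $F$. ∎

For $\lambda>0$, let $v^\lambda$ be the unique minimizer of $\varphi_\lambda=F+\lambda N$ on $[0,1]^t$. It lies on $\gamma$ and depends continuously on $\lambda$. It tends to $\mathbf 1$ as $\lambda\to0$ and to $\mathbf 0$ as $\lambda\to\infty$. Adding the optimality inequalities for two values of $\lambda$ shows that $N(v^\lambda)$ is nonincreasing.

**Claim 3.** *Consider a minimizing sequence.*

1. *For the margin loss, $v_X(0)\to v^\lambda$ in probability.*
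2. *If the image of $\gamma$ is $\mathcal C_s$, then the conclusion of Theorem 1(a) holds with $\mathcal C_s$.*
3. *If the image of $\gamma$ is $\mathcal C_s$, then for the logistic loss $\sup_r\|v_X(r)-v^{e^{-r}}\|\to0$ and $\mathrm{AUC}\to(1+s)/2$, both in probability.*

*Proof.* 1. By (1), $J(v)\ge\int_{-\alpha}^\alpha\varphi_\lambda(v(r))\,dr$. Consider the profile equal to $\mathbf 0$ below $-\alpha$, to $v^\lambda$ on $[-\alpha,\alpha)$, and to $\mathbf 1$ afterwards. It has $J=2\alpha\min\varphi_\lambda$, so by (3) this value is the infimum. Hence $v_X(r)\to v^\lambda$ in measure, jointly in $X$ and $r\in(-\alpha,\alpha)$. Monotonicity in $r$ gives convergence at $r=0$.

2. Here $\gamma$ is continuous and coordinatewise nondecreasing. So $\gamma\circ N\circ v_x$ is a profile to which (3) applies. It has the same negative term as $v_x$. Therefore
$$\mathbb O(f,\beta)-\inf\mathbb O\ge\mathbb E\int\big[F(v_X(r))-F(\gamma(N(v_X(r))))\big]\,d\ell_+(r).$$
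The bracket is a continuous nonnegative function of $v_X(r)$ that vanishes only on $\mathcal C_s$. By compactness it has a positive lower bound at distance at least $\delta$ from $\mathcal C_s$.

3. Now $J(v)=\int\varphi_{e^{-r}}(v(r))\,\ell_+'(r)\,dr$. The continuous profile $r\mapsto v^{e^{-r}}$ minimizes the integrand pointwise, and by (3) its cost is the infimum. Thus $v_X(r)\to v^{e^{-r}}$ in measure on bounded ranges of $r$. For distribution functions with a continuous limit, this implies uniform convergence. The limit laws are atomless, so the AUC converges to the area under the limit ROC curve, which is $(1+s)/2$. ∎

**Proof of Theorem 1.** For EPS, $\psi(u)=B(1-u)^{B-1}$. The condition $\psi(b)\le\Gamma\psi(a)$ becomes $\rho\le g$, where $\rho=(1-b)/(1-a)$. Along the first leg of $\mathcal C_1$, the ratio $\rho=(1-qs)/(1-ps)$ increases from $1$ to $(1-q)/\varepsilon$. Along the second leg of any $\mathcal C_s$, it is constant.

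If $s_0=1$, then $\rho\le g$ along $\mathcal C_1$. If $s_0<1$, then $\rho\le g$ on the first leg of $\mathcal C_{s_0}$ and $\rho=g$ on the second. In both cases Claim 2 identifies the image of $\gamma$ as $\mathcal C_{s_0}$. Claim 3 gives (a) and (b).

For (c), write the second leg as $(1-s,1-u)=\theta(1-s_0,1)$ with $0\le\theta\le1$. At such a point the gradient of $\varphi_\lambda$ vanishes for
$$\lambda=\frac{\varepsilon\psi(b)}{1-q}=\theta^{B-1}\lambda_0.$$
This gives $v^\lambda$ for $\lambda\le\lambda_0$. For larger $\lambda$, monotonicity of $N(v^\lambda)$ puts $v^\lambda$ on the first leg. As $B\to\infty$, we have $s_0=O(1/B)$ and $\lambda_0=\Theta(B)$. Thus $u\sim(\log B)/B$ and $s-u=\theta s_0=O(1/B)$, so the precision tends to $1/t$.

For (d), put $x=(1-a)^K$ and $y=(1-b)^K$. Formula (1) now holds with $N=1-qx-py$, and $F=px^{B/K}+qy^{B/K}$. Since $N$ is continuous and strictly increasing in $s$ and $u$, each level set with $0<N<1$ is an arc with one end on $\mathcal C_1$. In the coordinates $(x,y)$ this arc is a segment, on which $F$ is strictly convex. The derivative of $F$ away from $\mathcal C_1$ has the sign of $p^2(1-a)^{B-K}-q^2(1-b)^{B-K}$, which is the sign of $\Gamma-\rho^{B-K}$. The identification of $\gamma$ and the proof of Claim 3(2) then go through unchanged. ∎

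**Proof of Theorem 4.** (a) The two inequalities say that $\psi(b)\le\Gamma\psi(a)$ along $\mathcal C_1$. If they hold, Claims 2 and 3 show that the sampler is safe.

Otherwise they fail at a point with $N=h\in(0,1)$, since they are trivial at $\mathbf 0$ and $\mathbf 1$. Then $\gamma(h)\notin\mathcal C_1$. The function $F\circ\gamma$ is convex and strictly decreasing, so it has a subgradient $-\lambda<0$ at $h$. Hence $v^\lambda=\gamma(h)$. By the proof of Claim 3(1), the margin loss with weight $\lambda$ violates safety.

(b) We have $(1-q)/\varepsilon=(p+(t-2)q)/((t-1)q)\le p/q$, so $\Gamma\le(p/q)^2$. Let $j$ be the least integer with $x(q/p)^j\le y$. Iterating the first inequality of (a) gives
$$\psi(y)\le\psi(x(q/p)^j)\le\Gamma^j\psi(x)\le\Gamma(x/y)^2\psi(x).$$

(c) For HPS the binomial theorem gives $u\psi(u)=(1-(1-u)^B)/H_B$, which is increasing. On $\mathcal C_1\setminus\{\mathbf 0\}$ we have $1\le a/b\le p/q$. Thus $\psi(b)/\psi(a)\le a/b\le p/q<\Gamma$, and HPS is safe.

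Claim 3(3) gives the limit AUC and a continuous limit profile. While its first coordinate $s$ lies in $(0,1)$, stationarity in $s$ reads
$$p^2\psi(ps)+\varepsilon q\,\psi(qs)=e^{-r}q(1+p-q).$$
The left side decreases continuously and strictly, from at least $p^2B/H_B$ at $s=0$ to at most $1/H_B$ at $s=1$. So $r$ ranges over an interval of length at least $\log(p^2B)$.

Finally, suppose that a fraction $\delta$ of a class shares one point. Every anchor at that point has a jump of size at least $\delta$ in its profile. For fixed $\delta$, uniform convergence to a continuous limit eventually excludes this. ∎

### B: Proof for the theorem in subsection 4.2

A *chain* is a coordinatewise nondecreasing sequence $(v^k)_{k\in\mathbb Z}$ in $[0,1]^t$ with limits $\mathbf 0$ and $\mathbf 1$. Its $k$-th *level* is $v^k-v^{k-1}$, and its cost is
$$C=\sum_kc(v^{k-1},v^k).$$
Let $C^*\le1$ be the infimum of the cost. A chain is *optimal* if it attains $C^*$. By (2),
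$$J(v)=\int_0^\alpha C\big((v(\theta+k\alpha))_k\big)\,d\theta.\tag{4}$$

**Claim 4.** *For even $t$, the infimum of the triplet objective is $\alpha C^*$.*

*Proof.* The lower bound follows from (4). For the upper bound, take a chain and replace its terms by $\mathbf 0$ for $k<-R$ and by $\mathbf 1$ for $k>R$. This adds at most $N(v^{-R})+F(v^R)$ to the cost, which tends to zero as $R\to\infty$. So we may assume that the chain has finitely many nonzero levels. The profile $v(r)=v^{\lfloor r/\alpha\rfloor}$ then has $J=\alpha C$.

Since $t$ is even, the complete graph on the classes has a proper edge colouring with colours $2,\dots,t$. Let $Q_{ii}$ have distribution function $v_1$. For $i\ne j$, let $Q_{ij}$ be the coordinate of $v$ indexed by the colour of $ij$. Each class then sees $v$ up to a permutation of the wrong classes, which does not change $J$.

For $i\ne j$, replace $Q_{ij}$ by its mixture with weight $\tau$ on the point $T/\tau$. For a large $T$ independent of $\tau$, the means satisfy the hypothesis of Claim 1. With probability $O(\tau)$, some sample takes the new value. The loss stays bounded unless all $B$ candidates take it, and that event contributes $O(\tau^B\cdot T/\tau)$. Since $B\ge2$, applying Claim 1 and letting $\tau\to0$ finishes the proof. ∎

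We will use the partial derivatives of the cost. Put
$$U_y^k=\eta_y\Psi(P_y(v^{k-1})),\qquad W_y^k=\eta_y\psi(P_y(v^k))N_y(v^{k+1}).$$
Then
$$d_i^k:=\frac{\partial C}{\partial v_i^k}=\sum_y\Big(\frac{1-\eta_{yi}}{t-1}U_y^k-\eta_{yi}W_y^k\Big),\tag{5}$$
$$d_i^k-d_j^k=(p-q)\Big(\frac{U_j^k-U_i^k}{t-1}+W_j^k-W_i^k\Big).\tag{6}$$
In an optimal chain, $d_i^k\le0$ if level $k$ contains mass of class $i$, and $d_i^k\ge0$ if level $k+1$ does.

**Claim 5.** *Let $B\ge3$, $\Delta'=2\log B/(qB)$ and $\Delta''=3/((p-q)q^2B)$. In an optimal chain, every level has mass at most $\Delta'$, and $v_i^k-v_j^k\le\Delta'+\Delta''$ for all $i,j,k$.*

*Proof.* Let $h=q|v^k-v^{k-1}|/2>0$, and insert the midpoint $v'$ between $v^{k-1}$ and $v^k$. The cost changes by
$$\sum_y\eta_y\big[\Psi(P_y(v'))N_y(v^k)-\Psi(P_y(v^{k-1}))N_y(v^k-v')\big]\le F(v^{k-1})(e^{-Bh}-h).$$
Optimality gives $h\le e^{-Bh}$, so $h\le(\log B)/B$. This is the first statement.

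Suppose the second fails. Let $k$ be the first index where it does, and let $i$ and $j$ index a largest and a smallest coordinate of $v^k$. By the choice of $k$, level $k$ contains class $i$. Since $v_j^k<1$, some level $l>k$ contains class $j$. We may therefore lower $v_i^k$ and raise $v_j^k,\dots,v_j^{l-1}$ by the same small amount. The derivative of the cost along this move is
$$d_j^k-d_i^k+\sum_{k<n<l}d_j^n.$$
We show that it is negative.

For $n\ge k$ we have $N_y(v^{n+1})\ge q\Delta''$. Also $\psi\ge B\Psi$. Hence (5) gives
$$d_j^n\le F(v^{n-1})-Bq^2\Delta''F(v^n)\le F(v^{n-1})-F(v^n).$$
The sum over $n$ telescopes, and it is at most $F(v^k)\le\Psi(P_j(v^k))$.

At both $k-1$ and $k$ we have $v_i-v_j>\Delta''$. At these indices, therefore,
$$\Big(\frac{1-P_i}{1-P_j}\Big)^{B-1}\le e^{-(B-1)(p-q)\Delta''}\le e^{-2/q^2}\le\frac{q^2}{2p^2}.$$
The ratios $\eta_i/\eta_j$ and $N_i/N_j$ are at most $p/q$. So $U_i^k\le U_j^k$ and $W_i^k\le W_j^k/2$. By (6),
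$$d_j^k-d_i^k\le-\tfrac12(p-q)W_j^k\le-\tfrac12(p-q)q^2B\Delta''\,\Psi(P_j(v^k))=-\tfrac32\Psi(P_j(v^k)).$$
Since $v^k\ne\mathbf 1$, we have $\Psi(P_j(v^k))>0$. The total derivative is negative, a contradiction. ∎

**Claim 6.** *Under either hypothesis of Theorem 2(b), every optimal chain has a first nonzero term. This term is $(s,0,\dots,0)$ with $s\le\sigma$.*

*Proof.* *The first term.* We argue as in [14, Lemma 1]. If no term is zero, replace all terms up to $v^k$ by zero. The cost changes by at most
$$c(\mathbf 0,v^{k+1})-c(v^k,v^{k+1})-c(v^{k-1},v^k)\le|v^k|\big(B|v^{k+1}|-qF(v^{k-1})\big).$$
This is negative for $k$ near $-\infty$. So we may index the chain with $v^{-1}=\mathbf 0\ne v^0$.

Put $s=v_1^0$. If $s>0$, then $d_1^{-1}\ge0$. Since $N_y(v^0)\ge s(1-\eta_y)/(t-1)$, this gives
$$\sum_y\eta_y(1-\eta_y)\ge Bs\sum_y\eta_y^2(1-\eta_y),$$
which is the bound $s\le\sigma$. For $t=2$ we have $\sigma=2/B$, so $\sigma<1$ under either hypothesis.

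Suppose now that $v^0$ contains a wrong class. Let $k+1\ge1$ be the first level after level $0$ that contains class $1$. An optimal chain repeats no term $v\notin\{\mathbf 0,\mathbf 1\}$, because deleting the repetition saves $c(v,v)>0$. Thus level $k$ contains a wrong class $i$, and
$$d_i^k\le0\le d_1^k,\qquad v_1^0=\dots=v_1^k=s.\tag{7}$$

*Many classes.* At the indices $k-1$ and $k$,
$$\frac{1-P_i}{1-P_1}\le1+\frac{(p-q)s}{p(1-s)}\le\frac1{1-\sigma}.$$
Comparing coefficients gives $N_i/N_1\le1/\varepsilon$. Both $U_i^k/U_1^k$ and $W_i^k/W_1^k$ are therefore at most $(1-\sigma)^{-B}/(p(t-1))<1$. By (6), $d_i^k>d_1^k$, which contradicts (7).

*Two classes.* Write $a_n=P_1(v^n)=N_2(v^n)$, $b_n=P_2(v^n)=N_1(v^n)$ and $\rho_n=(1-b_n)/(1-a_n)$. At index $k$, formula (5) gives
$$pd_1-qd_2=(p^2-q^2)(U_2-W_1),\qquad pd_2-qd_1=(p^2-q^2)(U_1-W_2).$$
So (7) implies $U_2W_2\ge U_1W_1$. Since $a_{k+1}/b_{k+1}\le p/q$, we obtain
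$$\rho_{k-1}^B\,\rho_k^{B-1}\ge p/q.\tag{8}$$

We have $\rho_{-1}=1$, and $\rho_n=1+(p-q)(s-v_2^n)/(1-a_n)$ for $0\le n\le k$. In particular, (8) fails if $s=0$. Let $s>0$ and $z=(p-q)s/(1-ps)$. Then $\rho_0\le1+z$, and $s\le2/B$ gives
$$(B-1)\log(1+z)\le2(B-1)\operatorname{artanh}\frac{p-q}{B-1}<2\operatorname{artanh}(p-q)=\log\frac pq.\tag{9}$$
This contradicts (8) if $k=0$.

If $k\ge1$, write $v^1=(s,\kappa s)$. For $B\ge4$ we have $u\psi(u)\le(1-1/B)^{B-1}\le27/64$. Using $a_0\ge ps$ and $b_0\ge qs$, the inequality $d_2^0\le0$ yields
$$p^2+q^2\le pq\,[\psi(a_0)b_1+\psi(b_0)a_1]\le\tfrac{27}{64}(p^2+q^2+2pq\kappa)\le\tfrac{27}{64}(p^2+q^2)(1+\kappa).$$
Hence $\kappa>4/3$, and so $\rho_n\le1-z/3$ for $1\le n\le k$. It follows that
$$\rho_{k-1}^B\rho_k^{B-1}\le(1+z)^Be^{-(B-1)z/3}\le(1+z)^{B-1}.$$
By (9), this again contradicts (8). ∎

**Proof of Theorem 2.** We first record a compactness property. Take chains whose costs tend to $C^*$, indexed so that $v^{-1}$ stays away from $\mathbf 1$ and $v^0$ stays away from $\mathbf 0$. A subsequence converges termwise, and by Fatou's lemma the limit has cost at most $C^*$. Finiteness of the cost forces $c(v,v)=0$ at both ends of the limit sequence, which happens only for $v\in\{\mathbf 0,\mathbf 1\}$. The indexing then forces the ends to be $\mathbf 0$ and $\mathbf 1$. So the limit is an optimal chain.

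It follows that every chain with cost close enough to $C^*$ satisfies both bounds of Claim 5 up to $\delta/2$. Otherwise, index a sequence of counterexamples so that the violation occurs at $k=0$, and pass to the limit.

Similarly, under the hypotheses of (b), there is $\zeta>0$ such that every chain with cost close enough to $C^*$ has a term with $\zeta\le v_1\le\sigma+\delta$ and precision at least $1-\delta$. Otherwise, take counterexamples with $\zeta\to0$ and cost tending to $C^*$. Index them so that $v^0$ is the first term with $|v^0|\ge1/2$. Their limit contradicts Claim 6.

By (4), Claim 4 and Markov's inequality, with probability tending to one the anchor has some $\theta$ for which the chain $(v_X(\theta+k\alpha))_k$ is this close to optimal. That proves (b). Every $v_X(r)$ lies between two consecutive terms of this chain, so its coordinates differ by at most $2\Delta'+\Delta''+\delta=\Delta_B+\delta$. The own-class and wrong-class distribution functions are thus uniformly within $\Delta_B+\delta$ of each other, which gives the bound on the AUC. ∎

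### C: Proof for the theorem in subsection 4.3

Put $L=(\log B)/B$ and $\Lambda=\lambda K$. Let $\mu$ be the law of $X$, let $P_k$ be its law given $Y=k$, and let $\pi_k=\mathbb P(Y=k)$. Then $\eta_0\mu\le P_k\le\mu/\eta_0$. Given the anchor $x$, each negative has marginal law $\sum_k\omega_k(x)P_k$, where
$$\omega_k(x)=\sum_{y\ne k}\mathbb P(Y=y\mid x)\frac{\pi_k}{1-\pi_y}\ge\eta_0^2,\qquad\sum_k\omega_k(x)=1.$$
Write $S_r=S_r(x)=\{z:D_{x,z}\le r\}$ and $\beta=\beta(x)$. All limits are as $B\to\infty$.

**Step 1: an upper bound.** For finitely many atomless probability measures and any $n$, there is a partition into $n$ cells that have mass $1/n$ under each measure [16]. Apply this to the $P_k$ with $n=\lfloor1/L\rfloor$. Map the cells to points on a line with spacing $\sqrt{2\alpha}$, and set $\beta=\alpha$.

The negative term is at most $2\alpha\Lambda/n$. The nearest candidate is at least $j$ steps away with probability at most $(1-j/n)_+^B\le B^{-j}$, so the positive term is $O(1/B)$. The infimum is therefore at most $2\alpha\Lambda L(1+o(1))$.

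**Step 2: near-optimal balls are balanced.** For a set $S$, put $z_k=\min\{P_k(S)/L,2\}$ and
$$\varphi_x(S)=\mathbb P(\text{no candidate in }S\mid x)+\lambda\,\mathbb P(\text{some negative in }S\mid x).$$
The function $1-(1-u)^K$ is increasing and at least $Ku-K^2u^2$. Hence
$$\varphi_x(S)\ge\sum_k\big[\eta_0(1-P_k(S))^B+\Lambda L\omega_k(x)z_k\big]-O(L^2).$$
We claim that, uniformly in $x$ and $S$,
$$\varphi_x(S)\ge\Lambda L\Big(1+\eta_0^2\sum_k|z_k-1|-o(1)\Big).\tag{10}$$
Let $e_B=(\log B)^{-1/2}$. If every $z_k\ge1-e_B$, then $z_k\ge1+|z_k-1|-2e_B$, and (10) follows. If some $z_k<1-e_B$, then
$$(1-P_k(S))^B/L\ge(1-o(1))B^{e_B}/\log B\to\infty,$$
while the right side of (10) is $O(L)$.

The loss of the anchor $x$ is at least
$$\int_{\beta-\alpha}^{\beta+\alpha}\varphi_x(S_r)\,dr+\lambda\eta_0I(x),\qquad I(x)=\int_{-\infty}^{\beta-\alpha}\mu(S_r)\,dr.$$
Comparing with Step 1 gives
$$\mathbb EI(X)=o(L),\qquad\mathbb E\int_{\beta-\alpha}^{\beta+\alpha}\sum_k|z_k(S_r)-1|\,dr=o(1).$$
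The sets $S_r$ increase with $r$. So for every fixed $\delta\in(0,\alpha)$ and every $k$,
$$\sup_{|r-\beta(X)|\le\alpha-\delta}\Big|\frac{P_k(S_r(X))}L-1\Big|\to0\quad\text{in probability}.\tag{11}$$

**Step 3: $\beta(X)\to\alpha$ in probability.** By (11), the set $S_{\beta-\alpha+\delta}$ is nonempty with probability tending to one. On that event $\beta\ge\alpha-\delta$.

For the other direction, fix $\theta>0$ and put $r_j=4^j\delta/2$ for $j\ge0$. Let $E_j$ be the set of anchors with
$$2r_j\le\beta-\alpha<8r_j,\qquad\mu(S_\beta)\ge L/2,\qquad I\le\delta\theta L/2.$$
The last two conditions hold with probability tending to one. On $E_j$ we have $I\ge r_j\mu(S_{r_j})$, so $\mu(S_{r_j})\le\theta4^{-j}L$.

Tile $\mathbb R^m$ by cubes of diameter $\sqrt{r_j}$. Under the law of $f_B(X)$, a cube that meets $f_B(E_j)$ has mass at most $\theta4^{-j}L$, while its $\sqrt{\alpha+8r_j}$-neighbourhood has mass at least $L/2$. These neighbourhoods cover any point at most $M$ times, where $M$ depends only on $m$ and $\alpha/\delta$. There are therefore at most $2M/L$ such cubes, and $\mu(E_j)\le2M\theta4^{-j}$. Summing over $j$ gives
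$$\limsup\mathbb P(\beta(X)\ge\alpha+\delta)\le3M\theta.$$
Since $\theta$ is arbitrary, $\beta(X)\to\alpha$. Together with (11), this shows that for every fixed $r\in(0,2\alpha)$ and every $k$,
$$P_k(S_r(X))/L\to1\quad\text{in probability}.\tag{12}$$
This also holds when $X$ is drawn from any $P_y$, because $P_y\le\mu/\eta_0$.

**Step 4: a coupling.** Let $\nu$ and $\nu'$ be the laws of $f_B(X)$ under two labels. Fix $e>0$ with $4e^2<2\alpha$, and let $V(z,e)$ denote the closed ball of radius $e$ around $z$. Define
$$\Pi(dz,dz')=\frac{\mathbf 1\{\|z-z'\|\le e\}}{\max\{\nu'(V(z,e)),\,\nu(V(z',e))\}}\,\nu(dz)\,\nu'(dz'),$$
with density zero where the denominator vanishes. The marginals of $\Pi$ are at most $\nu$ and $\nu'$. If $\|z-z'\|\le e$, then $V(z',e)\subset V(z,2e)$. So the total mass of $\Pi$ is at least
$$\int\frac{\nu'(V(z,e))}{\max\{\nu'(V(z,e)),\,\nu(V(z,2e))\}}\,\nu(dz),$$
which tends to $1$ by (12).

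Complete $\Pi$ to a coupling of $\nu$ and $\nu'$. Under this coupling the two points are within distance $e$ with probability tending to one. Since $e$ can be arbitrarily small, the Prokhorov distance tends to zero. The embedding in Step 1 has $\beta=\alpha$, so the same proof covers the contrastive loss. ∎
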